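# The exact exponent of the quasistability radius of a vector integer linear programming problem on a box with Gaussian perturbed criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $m$ linear criteria over the box $\{0,1,\dots,K\}^n$, where $m$ and $K$ are fixed. The criterion matrix is an arbitrary matrix with bounded entries plus independent standard Gaussian noise. We prove that, with probability tending to one, the quasistability radius and the stability radius of the Pareto set both equal $n^{-1-(m-1)\theta_K+o(1)}$ in every metric $l_p$, $1\le p\le\infty$. Here $\theta_K\in(1,2)$ is the root of an explicit integral equation; in the Boolean case $\theta_1\approx1.8727$. The result carries over to lexicographically ordered groups of criteria. Earlier work gives enumerative formulae and bounds for such radii [1–3], and sharp estimates for random data with a single criterion [5, 6].

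**Mathematics subject classification:** 90C10, 90C29, 90C31, 60C05.

**Keywords and phrases:** Vector integer linear programming problem, Pareto set, quasistability radius, stability radius, Hölder metric, smoothed analysis, entropy.

## 1 Basic Definitions and Properties

Fix positive integers $m$ and $K$. We study the problem
$$Cx=(C_1x,\dots,C_mx)^T\to\min_{x\in X},\qquad X=\{0,1,\dots,K\}^n,$$
where the matrix $C\in\mathbf R^{m\times n}$ has rows $C_i$ and columns $c_j$. We write $N_n=\{1,\dots,n\}$ and $\mathbf 1=(1,\dots,1)^T$. Inequalities between vectors are componentwise, $|\cdot|$ is the Euclidean norm, and $\#$ denotes cardinality.

The Pareto set $P^m(C)$ consists of those $x\in X$ for which no $x'\in X$ satisfies $Cx'\le Cx$ and $Cx'\ne Cx$. It contains the Smale set
$$S^m(C)=\{x\in X:\ \max_i C_i(x'-x)>0\ \text{ for all }x'\in X\setminus\{x\}\}.$$

Let $\|C'\|_p$ be the $l_p$ norm of the array of entries of $C'$. The *quasistability radius* and the *stability radius* are
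$$\rho_p^m(C)=\sup\{\varepsilon\ge0:\ P^m(C)\subseteq P^m(C+C')\text{ whenever }\|C'\|_p<\varepsilon\},$$
$$\bar\rho_p^m(C)=\sup\{\varepsilon\ge0:\ P^m(C+C')\subseteq P^m(C)\text{ whenever }\|C'\|_p<\varepsilon\}.$$
Emelichev and Platonov [1] proved that
$$\rho_p^m(C)=\min_{x\in P^m(C)}\ \min_{x'\in X\setminus\{x\}}\frac{\|[C(x'-x)]^+\|_p}{\|x'-x\|_q},\qquad \frac1p+\frac1q=1,$$
where $[\cdot]^+$ is the positive part. This minimum runs over exponentially many pairs. It does not show how large the radius is, and hence how accurately the data must be known.

We answer that question in the following model. The columns $c_j$ are independent, and
$$c_j\sim\mathcal N(a_j,I),\qquad |a_j|\le M,\qquad j\in N_n. \tag{1}$$
Here $M$ is fixed and the matrix $A=(a_1,\dots,a_n)$ is otherwise arbitrary. Any other fixed noise variance reduces to (1) by scaling.

To define the exponent, put, for $u\ge0$, $\theta\in[1,2]$ and integers $|k|\le K$,
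$$Z(u)=\sum_{k=0}^Ke^{-ku},\qquad g_\theta(u,k)=\Big(\frac{e^{-|k|u}}{Z(u)^2}\Big)^{\theta/2},\qquad F_\theta(u)=\sum_{k=-K}^Kg_\theta(u,k).$$

**Property 1.** *The equation*
$$\int_0^\infty\big(F_\theta(u)-1\big)\,du=0 \tag{2}$$
*has exactly one root $\theta_K$ in $[1,2]$, and $1<\theta_K<2$.*

Indeed, $F_\theta(u)-1=O(e^{-u/2})$ uniformly in $\theta$, so the integral is continuous in $\theta$. It is strictly decreasing because $Z>1$. Finally, $F_1>1$ and $F_2=(2Z-1)/Z^2<1$.

From now on
$$\theta=\theta_K,\quad g=g_\theta,\quad F=F_\theta,\quad d=m-1,\quad \alpha=1+d\theta,\quad L=\ln n .$$
We shall prove that in the model (1) both radii are $n^{-\alpha+o(1)}$ with probability tending to one.

Until Section 3 we assume that $m\ge2$ and that $n$ is large. Implied constants, and positive constants denoted by $c$, depend only on $m$, $K$, $M$ and a fixed parameter $\delta$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, that is, $O(n^{-k})$ for every $k$. All estimates are uniform in $A$ and in the weight vectors under consideration.

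Let $\mu=\beta\lambda$ be a weight vector, with $\lambda\ge0$, $|\lambda|=1$ and $\beta>0$. Put
$$t_j=\lambda\cdot c_j,\qquad u_j=\beta|t_j|,\qquad w_j=c_j-t_j\lambda\in\lambda^\perp\cong\mathbf R^d .$$
For fixed $\mu$ all the $t_j$ and $w_j$ are independent. Each $w_j$ is Gaussian, with identity covariance and with mean of norm at most $M$. Let $\varphi$ be the standard normal density.

**Property 2.** *The density of $u_j$ is at most $1/\beta$, and it is at least $c/\beta$ on $[0,\beta]$. If $G$ is measurable and $G(u)=O(e^{-u/4})$, then*
$$\mathbf E\,G(u_j)=\frac{2\varphi(\lambda\cdot a_j)}{\beta}\int_0^\infty G(u)\,du+O(\beta^{-3}).$$
*In particular, $\mathbf E\,F(u_j)=1+O(\beta^{-3})$.*

This holds because the density equals
$$\beta^{-1}\big(\varphi(\lambda\cdot a_j+u/\beta)+\varphi(\lambda\cdot a_j-u/\beta)\big)=2\beta^{-1}\varphi(\lambda\cdot a_j)+O(u^2\beta^{-3}).$$
The last assertion follows from (2) with $G=F-1$.

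Put $x_j^\mu=0$, $\sigma_j=1$ if $t_j\ge0$, and $x_j^\mu=K$, $\sigma_j=-1$ otherwise. Then $x^\mu$ minimizes $\mu\cdot Cx$. Every solution has the form $x_j=x_j^\mu+\sigma_j\xi_j$ for a unique $\xi\in\{0,\dots,K\}^n$. With $v_j=\sigma_jw_j$ we have
$$C(x-x^\mu)=\frac{D_\mu(x)}\beta\,\lambda+\sum_j\xi_jv_j,\qquad D_\mu(x)=\sum_ju_j\xi_j. \tag{3}$$

Let $\pi_\mu$ be the probability distribution on $X$ proportional to $e^{-\mu\cdot Cx}$. Under $\pi_\mu$ the $\xi_j$ are independent, with laws $\pi_j(k)=e^{-ku_j}/Z(u_j)$. Denote the mean of $\pi_\mu$ by $\bar x(\mu)$ and its entropy by $H(\mu)$. For $x\in X$ and $y\in\{-K,\dots,K\}^n$ define
$$\ell_\mu(x)=-\ln\pi_\mu(x)=D_\mu(x)+\sum_j\ln Z(u_j),\qquad \kappa_\mu(y)=\sum_ju_j|y_j|+2\sum_j\ln Z(u_j).$$
Thus $e^{-\theta\kappa_\mu(y)/2}=\prod_jg(u_j,y_j)$. The next property is immediate.

**Property 3.** *At most $e^h$ solutions satisfy $\ell_\mu(x)\le h$. For all $x,x'\in X$,*
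$$\ell_\mu(x')-\ell_\mu(x)=\mu\cdot C(x'-x),\qquad \kappa_\mu(x'-x)\le\ell_\mu(x)+\ell_\mu(x').$$
*Every $y\in\{-K,\dots,K\}^n$ equals $x'-x$ for the pair given by $\xi_j=[-\sigma_jy_j]^+$ and $\xi'_j=[\sigma_jy_j]^+$. For this pair, called the canonical pair of $y$, the last inequality is an equality.*

We shall use the set of weights
$$\Omega=\{\mu\ge0:\ nL^{-1.01}\le\|\mu\|_1\le nL^{-0.99}\}.$$
Its *lower* and *upper faces* are the parts where $\|\mu\|_1$ is smallest and largest. On $\Omega$ we have $L^{0.99}\le n/\beta\le\sqrt m\,L^{1.01}$. Fix an $n^{-5}$-net $\Omega_0\subset\Omega$ of polynomial size that contains such a net of each of the two faces.

**Property 4.** *W.o.p. $|c_j|\le L$ for all $j$, and the following hold for all $\mu\in\Omega$ simultaneously.*

*(a) Moving $\mu$ within $\Omega$ by at most $n^{-5}$ changes each of $u_j$, $H(\mu)$ and $C\bar x(\mu)$ by at most $n^{-3}$.*

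*(b) At most $L^3/K$ indices satisfy $u_j\le L^{1.5}$.*

*(c) $H(\mu)<L$ on the upper face, and $H(\mu)>(d+1)L$ on the lower face.*

The bound on $|c_j|$ is a Gaussian tail bound. The entropy of $\pi_j$ is a positive function of $u_j$ that has bounded derivative and is $O((1+u_j)e^{-u_j})$. The derivative of $C\bar x(\mu)$ is minus the covariance matrix of $Cx$ under $\pi_\mu$, whose norm is at most $nK^2L^2$. This gives (a).

Now fix $\mu\in\Omega_0$. By Property 2 the number of indices with $u_j\le2L^{1.5}$ has mean $O(L^{2.51})$, so w.o.p. it is at most $L^3/K$. The entropy $H(\mu)$ is a sum of independent terms in $[0,\ln(K+1)]$, and its mean has order $n/\beta$. Chernoff's bounds give $\Pr(H\ge L/2)\le e^{-cL\ln L}$ on the upper face and $\Pr(H\le(d+2)L)\le e^{-cL^{1.01}}$ on the lower face. A union bound over $\Omega_0$, together with (a), proves (b) and (c).

## 2 Lemmas

Lemmas 1 and 2 show that w.o.p. every Pareto optimum has probability at least $n^{-d-\delta}$ under some $\pi_\mu$. Lemmas 3 and 4 count differences of such solutions and bound the radii from below. Lemmas 5 and 6 show that this count is sharp.

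**Lemma 1.** *Let $0<\delta<1$. W.o.p., for every $\mu\in\Omega$ with $H(\mu)\ge(d+\delta)L$ there is $x^*\in X$ such that*
$$Cx^*\le C\bar x(\mu)+L^{1.85}n^{-1}\mathbf 1 .$$

**Proof.** By Property 4(a) it suffices to treat one fixed $\mu\in\Omega_0$, under the hypothesis $H(\mu)\ge(d+\delta)L-1$, and to obtain the error $O(L^{1.84}/n)$.

Call an index $j$ *main* if $u_j\le L^{0.01}$, and *spare* if $L^{0.01}<u_j\le L^{0.03}$. By Property 2 and Chernoff's bounds, w.o.p. there are at most $L^{1.03}$ main indices, there are at least $cL^{1.02}$ spare indices, and $\sum_je^{-u_j/2}\le L^2$. Fix values $t_1,\dots,t_n$ that satisfy these conditions and the entropy hypothesis.

The $v_j$ are now independent Gaussian vectors. Their densities are at most 1 and are bounded below on any fixed bounded set. W.o.p. all $|v_j|\le L$ and $\sum_{\rm main}|v_j|^2\le L^{1.1}$.

Let $\bar\xi_j$ be the mean of $\pi_j$, and put
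$$\bar D=\sum_ju_j\bar\xi_j,\qquad z_0=\sum_{\rm main}\bar\xi_jv_j .$$
The sum of $(1+u_j)e^{-u_j}$ over the indices that are not main is $O(L^2e^{-L^{0.01}/4})$. These indices therefore contribute $o(1)$ both to $H(\mu)$ and to $\sum_j\bar\xi_jv_j$. Since $\lambda\ge0$ and $1/\beta=O(L^{1.01}/n)$, by (3) it is enough to prove that w.o.p. the following holds.

$(*)$ Every $z\in\lambda^\perp$ with $|z-z_0|\le1$ lies within $O(1/n)$ of $\sum_j\xi_jv_j$ for some $\xi\in\{0,\dots,K\}^n$ with $\sum_ju_j\xi_j\le\bar D+O(L^{0.83})$.

*Step 1: the main indices.* Number them $1,2,\dots$ and put $T=e^{L^{0.6}}$. Let $f_0$ be the uniform density on $[0,1/n]^d$. Given $f_{j-1}$, define the even probability density
$$\psi_j(z)=\int f_{j-1}(z')f_{j-1}(z'+z)\,dz'.$$
If $\sum_{k=1}^K\psi_j(kv_j)\le T$, we *keep* $j$ and put $f_j(z)=\sum_k\pi_j(k)f_{j-1}(z-kv_j)$. Otherwise we *discard* $j$ and put $f_j=f_{j-1}$.

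Given $v_1,\dots,v_{j-1}$, we have $\mathbf E\,\psi_j(kv_j)\le1$, so $j$ is discarded with probability at most $K/T$. Hence at least $\sqrt L$ indices are discarded with probability at most $(KL^{1.03}/T)^{\sqrt L}=n^{-\omega(1)}$.

Fix main vectors $v_j$ with fewer than $\sqrt L$ discards and with $\sum_{\rm main}|v_j|^2\le L^{1.1}$. Independently choose $V_0$ with density $f_0$, and $\xi_j$ with law $\pi_j$ for each kept $j$. Put $\xi_j=0$ for all other indices. Then $V_j=V_0+\sum_{i\le j}\xi_iv_i$ has density $f_j$. For a kept index,
$$f_j(V_j)=\pi_j(\xi_j)f_{j-1}(V_{j-1})+\sum_{k\ne\xi_j}\pi_j(k)f_{j-1}\big(V_{j-1}+(\xi_j-k)v_j\big).$$
The last sum has expectation at most $T$, because $\mathbf E f_{j-1}(V_{j-1}+z)=\psi_j(z)$. Iterating, we obtain for the final $f$ and $V$
$$f(V)\le n^d\prod_{\rm kept}\pi_j(\xi_j)+\Xi,\qquad \Xi\ge0,\quad \mathbf E\,\Xi\le L^{1.03}T. \tag{4}$$

Each $u_j\xi_j$ has bounded variance. So with probability $1-o(1)$ the sum $\sum u_j\xi_j$ is within $L^{0.6}$ of its mean. In that case
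$$\sum_ju_j\xi_j\le\bar D+L^{0.6},\qquad -\sum_{\rm kept}\ln\pi_j(\xi_j)\ge H(\mu)-O(L^{0.6})\ge dL .$$
Also with probability $1-o(1)$, we have $\Xi\le L^2T$ and $|\sum_{\rm kept}(\xi_j-\bar\xi_j)v_j|\le L^{0.6}$. By the Cauchy–Schwarz inequality the discarded indices contribute at most $KL^{0.8}$ to $z_0$.

Let $U_0$ be the union of the cubes $\sum\xi_jv_j+[0,1/n]^d$ over all $\xi$ supported on the main indices with $\sum u_j\xi_j\le\bar D+L^{0.6}$. By (4), with probability at least $1/2$ we have
$$V\in U_0,\qquad |V-z_0|=O(L^{0.8}),\qquad f(V)\le1+L^2T.$$
The set of points with these three properties thus has volume at least $1/(2+2L^2T)$. Consequently there is a unit cube $Q$ at distance $O(L^{0.8})$ from $z_0$ such that $U=U_0\cap Q$ has volume at least $T^{-2}$.

*Step 2: the spare indices.* Divide them into three groups of size at least $cL^{1.02}$, and reveal their vectors one at a time.

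The first group enlarges $U$. While $\operatorname{vol}U<1/2$, the set $((U+v_j)\cap Q)\setminus U$ has volume at most $\operatorname{vol}U$, and its expected volume is
$$\int_U\Pr(z+v_j\in Q\setminus U)\,dz\ge c\operatorname{vol}U .$$
So with probability at least $c/2$, adding this set multiplies $\operatorname{vol}U$ by at least $1+c/2$. We use $j$, and add the set, only in that case. After $O(L^{0.6})$ uses we have $\operatorname{vol}U\ge1/2$.

The second group moves $U$. Suppose the centre of $Q$ is farther than 2 from $z_0$. With probability at least $c$, the vector $v_j$ is within $1/2$ of the unit vector pointing from that centre to $z_0$. In that case we use $j$ and translate both $U$ and $Q$ by $v_j$, which reduces the distance by at least $1/2$. After $O(L^{0.8})$ uses the centre is within 2 of $z_0$.

By Chernoff's bound, either group is exhausted before its task is complete with probability at most $e^{-cL^{1.02}}$.

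Finally, fix $z$ with $|z-z_0|\le1$. Each index of the third group satisfies $z\in U+v_j$ with probability at least $c$. Hence w.o.p. every point of a $1/n$-net of this ball, of size $O(n^d)$, is covered by some $U+v_j$.

Each covered point is a point of $U_0$ plus the vectors of $O(L^{0.8})$ distinct spare indices. Each such index adds at most $L^{0.03}$ to $\sum u_j\xi_j$. This proves $(*)$ and Lemma 1. ∎

Call $x$ *deeply dominated* if $Cx^*\le Cx-n^{-1}\mathbf 1$ for some $x^*\in X$.

**Lemma 2.** *Let $0<\delta<1$. W.o.p., every $x\in X$ that is not deeply dominated satisfies $\ell_\mu(x)\le(d+\delta)L$ for some $\mu\in\Omega$.*

**Proof.** Assume the conclusions of Property 4, and of Lemma 1 with $\delta/2$. Suppose that $\ell_\mu(x)>(d+\delta)L$ for all $\mu\in\Omega$. Put $\Delta=L^{1.9}/n$, and let $\mu$ minimize $\ell_\mu(x)-\Delta\|\mu\|_1$ over $\Omega$.

The function $\ell_\mu(x)=\mu\cdot Cx+\ln\sum_{x'}e^{-\mu\cdot Cx'}$ is smooth in $\mu$, with gradient $Cx-C\bar x(\mu)$. Optimality among weights of the same $l_1$ norm gives a number $\tau$ such that
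$$Cx-C\bar x(\mu)\ge\tau\mathbf 1,$$
with equality in the coordinates where $\mu_i>0$. Optimality along the ray through $\mu$ gives $\tau\le\Delta$ unless $\mu$ is on the lower face, and $\tau\ge\Delta$ unless $\mu$ is on the upper face. Moreover,
$$H(\mu)=\ell_\mu(x)-\mu\cdot(Cx-C\bar x(\mu))=\ell_\mu(x)-\tau\|\mu\|_1 .$$

If $\mu$ is not on the lower face, then $H(\mu)\ge(d+\delta)L-L^{0.91}\ge(d+\delta/2)L$. On the lower face the same bound follows from Property 4(c). By that property again, $\mu$ is not on the upper face, so $\tau\ge\Delta$. Lemma 1 now gives
$$Cx^*\le Cx-(L^{1.9}-L^{1.85})n^{-1}\mathbf 1 .$$
Thus $x$ is deeply dominated. ∎

**Lemma 3.** *Fix a weight vector $\mu$ with $|\mu|\ge n/L^2$, a number $h$, a measurable set $B\subseteq\mathbf R^m$, and a set $R\subseteq N_n$, possibly empty. Count the vectors $y\in\{-K,\dots,K\}^n$ whose support is not contained in $R$ and which satisfy $\kappa_\mu(y)\le2h$ and $Cy\in B$. Given any values of the columns $c_R=(c_j)_{j\in R}$, the expected count is*
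$$O\big((2K+1)^{\#R}\,n\,e^{\theta h}\operatorname{vol}B\big).$$

**Proof.** The indicator of $\kappa_\mu(y)\le2h$ is at most $e^{\theta h}\prod_jg(u_j,y_j)$. Choose an index $i\notin R$, a value $y_i\ne0$, and the values of $y$ on $R$. There are at most $2Kn(2K+1)^{\#R}$ choices.

Bound the factors $g(u_j,y_j)$ with $j\in R\cup\{i\}$ by 1. Given all columns other than $c_i$, the probability that $Cy\in B$ is at most $\operatorname{vol}B$. Summing over the remaining coordinates of $y$ and taking expectations leaves the factor
$$\prod_{j\notin R\cup\{i\}}\mathbf E\,F(u_j),$$
which is $1+o(1)$ by Property 2. ∎

**Lemma 4.** *Let $0<\delta<1$ and $0<\varepsilon\le n^{-\alpha}$. With probability at least $1-\varepsilon n^{\alpha+2\delta}-n^{-\omega(1)}$,*
$$P^m(C+C')=S^m(C+C')=P^m(C)\quad\text{whenever }\|C'\|_\infty<\varepsilon. \tag{5}$$

**Proof.** Since $\alpha>2$, we have $\varepsilon Kn<1/n$. So a deeply dominated solution belongs to none of the sets in (5).

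Call a pair $x\ne x'$ *close* if $x$ is not deeply dominated and $y=x'-x$ satisfies
$$\big|\max_iC_iy\big|\le\varepsilon\|y\|_1 .$$
Suppose there is no close pair. Then for every $x$ that is not deeply dominated and every $x'\ne x$, the number $\max_i(C+C')_i(x'-x)$ is nonzero and its sign does not depend on $C'$. This implies (5). It remains to bound the probability that a close pair exists.

Assume the conclusions of Property 4 and Lemma 2, and let $x,x'$ be close. Put $h=(d+\delta)L$ and choose $\mu\in\Omega$ with $\ell_\mu(x)\le h$. The positive terms of $\sum_k\mu_kC_ky$ add up to at most $\|\mu\|_1\varepsilon Kn\le1$. By Property 3,
$$\ell_\mu(x')\le h+1,\qquad \kappa_\mu(y)\le2h+1,\qquad \mu\cdot Cy\ge-h .$$
Hence $\mu_k|C_ky|\le h+1$ for all $k$. Every $j$ in the support of $y$ has $u_j\le h+1$, so Property 4 gives $\|y\|_1\le L^3$ and $|Cy|\le L^4$. Therefore
$$|C_iy|\le\varepsilon L^3\ \text{ for some }i,\qquad (1+\mu_k)|C_ky|\le2L^4\ \text{ for all }k. \tag{6}$$

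We next replace $\mu$ by a point of a coarse grid. Let $\Omega_1$ consist of the vectors $\nu\in[0,n]^m$ in which one distinguished coordinate $\nu_l$ is an integer power of $1+1/L$ not less than $n/L^2$, and the other coordinates are multiples of $L^{-6}$. Multiply $\mu$ by a factor in $[1,1+1/L]$ so that its largest coordinate becomes such a power. Then round the other coordinates down. This gives $\nu\in\Omega_1$ with $\nu\le2\mu$.

The scaling increases $\sum u_j|y_j|$ by $O(1)$ and does not increase $\sum\ln Z(u_j)$. The rounding changes each $u_j$ by $O(L^{-5})$. It changes both sums by $o(1)$, because $\|y\|_1\le L^3$ and $\ln Z(u')\le e^{K|u-u'|}\ln Z(u)$. Thus $\kappa_\nu(y)\le2h+O(1)$. By (6), $Cy$ lies in one of the boxes
$$B_i(\nu)=\{z\in\mathbf R^m:\ |z_i|\le\varepsilon L^3,\ \ |z_k|\le4L^4/(1+\nu_k)\text{ for }k\ne i\}.$$

Since $(1+\nu_i)/(1+\nu_l)\le2L^2$, we have
$$\operatorname{vol}B_i(\nu)\le\varepsilon L^{O(1)}\prod_{k\ne l}(1+\nu_k)^{-1}.$$
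The coordinate $\nu_l$ takes $O(L^2)$ values. For each other coordinate, the sum of $(1+\nu_k)^{-1}$ over its values is $O(L^7)$. So the volumes of all the boxes add up to at most $\varepsilon L^{O(1)}$.

By Lemma 3 with $R=\emptyset$, the probability that such $\nu$, $i$ and $y$ exist is at most $\varepsilon ne^{\theta h}L^{O(1)}\le\varepsilon n^{\alpha+2\delta}$. ∎

We turn to the construction of near ties. For the rest of this section fix $\delta$ with $0<3\delta<\theta-1$, and put
$$h=(d-\delta)L,\qquad \varepsilon=n^{-\alpha+3\delta},\qquad \zeta=\varepsilon n^{1-d},\qquad \gamma=\zeta e^{\theta h}=n^{-d+(3-\theta)\delta}.$$
Let $B$ be either one of the boxes
$$B^\pm=\{z\in\mathbf R^m:\ 0<\pm z_1\le\varepsilon,\ \ -L^3/n\le z_k\le-1/n\text{ for }k\ge2\}.$$

Call a unit vector $\lambda$ *central* if all its coordinates are at least $1/(2\sqrt m)$. For such $\lambda$ define $\mu=\beta\lambda$ by the equation
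$$\frac2\beta\sum_j\varphi(\lambda\cdot a_j)\int_0^\infty\sum_{k=-K}^Kg(u,k)\Big(\frac{u|k|}2+\ln Z(u)\Big)du=h-L^{0.7}. \tag{7}$$
Then $\beta$ has order $n/L$. Consider the slab $W_\lambda=\{z:|\mu\cdot z|\le L^2\}$ and the index set $J=\{j:c_j\in W_\lambda\}$.

Let $E_\lambda$ be the event that $\#J\le L^4$ and that there exist $x,x'\in X$, equal to $x^\mu$ outside $J$, with the following properties, where $y=x'-x$.

1. $\max\{D_\mu(x),D_\mu(x')\}+\sum_{j\in J}\ln Z(u_j)\le h$.
2. The vector $y$ has at least $\sqrt L$ nonzero coordinates, and $Cy\in B$.
3. $\max_iC_i(x''-x)>1/n$ for every $x''\in X$ such that $x''-x$ is not a real multiple of $y$.

If $x''$ violates the inequality in condition 3, then $\mu\cdot C(x''-x)\le1$. In that case $D_\mu(x'')\le h+1<L^2$, so $x''$ also equals $x^\mu$ outside $J$. Hence *the event $E_\lambda$ is determined by the set $J$ and the columns $c_J$.*

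**Lemma 5.** *Uniformly over central $\lambda$:*

*(a) for every fixed $r$, every set $R$ with $\#R\le r$ and all values of $c_R$, we have $\Pr(E_\lambda\mid c_R)\le\gamma L^{O(1)}$;*

*(b) $\Pr(E_\lambda)\ge\gamma n^{-o(1)}$.*

**Proof.** We have $\sum_{j\notin J}\ln Z(u_j)\le nKe^{-L^2}\le1$. So condition 1 implies $\kappa_\mu(y)\le2h+2$. By condition 2 the support of $y$ is not contained in $R$. Since $n\operatorname{vol}B\le\zeta L^{3d}$, part (a) follows from Lemma 3. We prove (b) in three steps.

*Step 1: there are many suitable differences.* Let $\mathcal Y$ be the set of vectors $y\in\{-K,\dots,K\}^n$ that have at least $\sqrt L$ nonzero coordinates and, together with their canonical pair $x,x'$, satisfy
$$\ell_\mu(x),\,\ell_\mu(x')\in[h-2L^{0.7},h],\qquad |y|\le L,\qquad \mu\cdot Cy\le-1,\qquad |Ay|\le4M|y|. \tag{8}$$
This set depends only on $t=(t_1,\dots,t_n)$. By Property 3, $\#\mathcal Y\le e^{2h}$.

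Introduce an auxiliary law under which the pairs $(t_j,y_j)$ are independent, with distributions
$$\frac{g(u_j,y_j)\Pr(dt_j)}{\mathbf E\,F(u_j)} .$$
Under this law $\ell_\mu(x)$ and $\ell_\mu(x')$ are each sums of independent terms. By Property 2 and (7), each has mean $h-L^{0.7}+o(1)$ and variance $O(L)$. In the same way, $|y|^2$ has mean $O(L)$, and the number of indices with $y_j\ne0$ and $u_j\ge1$ has mean at least $cL$. So with probability $1-o(1)$ the first two conditions of (8) hold and there are at least $\sqrt L$ such indices.

Given $t$ and all $|y_j|$, the signs of the nonzero $y_j$ are independent and uniform. Changing the sign at an index with $u_j|y_j|\ge1$ changes $\mu\cdot Cy$ by at least 2. If there is such an index, then $|\mu\cdot Cy|\ge1$ with probability at least $1/2$, and by symmetry $\mu\cdot Cy\le-1$ with probability at least $1/4$. The conditional mean of $|Ay|^2$ is at most $M^2|y|^2$, so the last condition of (8) fails with probability at most $1/16$.

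Hence $y\in\mathcal Y$ has auxiliary probability at least $1/8$. In terms of the original law this says
$$(1+o(1))\,\mathbf E\sum_{y\in\mathcal Y}e^{-\theta\kappa_\mu(y)/2}\ge\frac18 .$$
Since $\kappa_\mu(y)\ge2h-4L^{0.7}$ on $\mathcal Y$, we obtain
$$\mathbf E\,\#\mathcal Y\ge e^{\theta h}n^{-o(1)}. \tag{9}$$

*Step 2: one difference.* Fix $t$ and $y\in\mathcal Y$, with canonical pair $x,x'$. The number $\lambda\cdot Cy$ is then fixed and lies in $[-h/\beta,-1/\beta]$. The condition $Cy\in B$ means that $w(y)=\sum y_jw_j$ lies in a set $B_y\subset\lambda^\perp$, namely the projection of the section of $B$ by the hyperplane $\lambda\cdot z=\lambda\cdot Cy$. We claim that its $d$-dimensional volume satisfies
$$\zeta\le\operatorname{vol}B_y\le\zeta L^{O(1)}. \tag{10}$$

The upper bound follows by parametrizing the section by $z_1,\dots,z_{m-1}$. For the lower bound take any $z_1$ allowed in $B$, and any $z_k\in[-2/n,-1/n]$ for $1<k<m$. Since $1/\beta\ge cL/n$ and $h/\beta=O(L^2/n)$, the resulting value of $z_m$ lies in $[-L^3/n,-1/n]$. This proves (10).

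The vector $w(y)$ is Gaussian, with covariance $|y|^2I$ and with mean of norm at most $4M|y|$. Its density on the unit ball, which contains $B_y$, is at least $cL^{-d}$. So
$$\Pr(Cy\in B\mid t)\ge c\,\zeta L^{-d}. \tag{11}$$
If $y'$ is an integer vector linearly independent of $y$, then the Gram determinant of $y,y'$ is at least 1. The joint density of $w(y)$ and $w(y')$ is therefore at most 1.

A solution $x''$ that violates condition 3 has $\ell_\mu(x'')\le h+1$. This leaves at most $e^{h+1}$ candidates, determined by $t$. A violation also requires $C(x''-x)\le n^{-1}\mathbf 1$, while $\lambda\cdot C(x''-x)\ge-h/\beta$. As $\lambda$ is central, these inequalities force $|w(x''-x)|=O(L^2/n)$.

By (10) and the bound on the joint density, the conditional probability that $Cy\in B$ and condition 3 fails is at most
$$\zeta\,e^hn^{-d}L^{O(1)}=\zeta\,n^{-\delta}L^{O(1)} .$$
This is negligible in comparison with (11).

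*Step 3: the second moment.* Let $N$ be the number of $y\in\mathcal Y$ for which $Cy\in B$ and the canonical pair satisfies condition 3. By Step 2 and (9),
$$\mathbf EN\ge c\,\zeta L^{-d}\,\mathbf E\,\#\mathcal Y\ge\gamma n^{-o(1)} .$$
At most $2K$ vectors of $\mathcal Y$ are parallel to a given one. For the other pairs we use (10), the bound on the joint density, and $\#\mathcal Y\le e^{2h}$. This gives
$$\mathbf EN^2\le2K\,\mathbf EN+\zeta^2L^{O(1)}e^{2h}\,\mathbf E\,\#\mathcal Y\le\big(2K+\zeta e^{2h}L^{O(1)}\big)\mathbf EN .$$
Here $\zeta e^{2h}\le n^{3\delta-d(\theta-1)}$, and this exponent is negative. Consequently
$$\Pr(N>0)\ge\frac{(\mathbf EN)^2}{\mathbf EN^2}\ge\frac{\mathbf EN}{2K+1}.$$

By (8), the canonical pair of any $y\in\mathcal Y$ equals $x^\mu$ outside $J$ and satisfies condition 1. Finally, $\#J$ has mean $O(L^3)$, so w.o.p. $\#J\le L^4$. Part (b) follows. ∎

**Lemma 6.** *With probability $1-o(1)$, the event $E_\lambda$ occurs for some central $\lambda$.*

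**Proof.** Put $\eta=\delta/(2d)$. Choose a set $\Lambda$ of at least $cn^{d(1-\eta)}$ central vectors at mutual distances at least $n^{\eta-1}$. By Lemma 5(b),
$$\sum_{\lambda\in\Lambda}\Pr(E_\lambda)\ge n^{\delta/2-o(1)}\to\infty .$$
By Chebyshev's inequality it suffices to prove that, uniformly over distinct $\lambda,\lambda'\in\Lambda$,
$$\Pr(E_\lambda\cap E_{\lambda'})\le(1+o(1))\Pr(E_\lambda)\Pr(E_{\lambda'}). \tag{12}$$

Write $W,W'$ for the two slabs. Let $b_j$, $b_j'$ and $b_j''$ be the probabilities that $c_j$ lies in $W$, in $W'$ and in $W\cap W'$. The slabs have width $O(L^3/n)$, and the pair $(\lambda\cdot c_j,\lambda'\cdot c_j)$ has density $O(n^{1-\eta})$. Hence
$$b_j,\,b_j'=O(L^3/n),\qquad \sum_jb_j''=O(L^6n^{-\eta}). \tag{13}$$

Let $\chi_R$ be the indicator that all the columns $c_R$ lie in $W\cap W'$. For such columns and a set $S$ disjoint from $R$, let $e(c_R,S)$ be the probability of the following event: the columns $c_S$ lie in $W\setminus W'$, and the configuration $J=R\cup S$, $c_J$ is one for which $E_\lambda$ holds. Define $e'(c_R,S')$ in the same way for $\lambda'$. Classifying the columns by the slabs that contain them, we get
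$$\Pr(E_\lambda\cap E_{\lambda'})=\sum_{R,S,S'\text{ disjoint}}\mathbf E\big[\chi_R\,e(c_R,S)\,e'(c_R,S')\big]\prod_{j\notin R\cup S\cup S'}(1-b_j-b_j'+b_j'').$$

In every nonzero term $\#(R\cup S\cup S')\le2L^4$. By (13) the product is then at most $(1+o(1))\prod_{j\in N_n}(1-b_j)(1-b_j')$. Also
$$\sum_Se(c_R,S)\prod_{j\in N_n}(1-b_j)\le\Pr(E_\lambda\mid c_R),$$
and likewise for $\lambda'$. Dropping the requirement $S\cap S'=\emptyset$, we obtain
$$\Pr(E_\lambda\cap E_{\lambda'})\le(1+o(1))\sum_R\mathbf E\big[\chi_R\Pr(E_\lambda\mid c_R)\Pr(E_{\lambda'}\mid c_R)\big].$$

The term $R=\emptyset$ equals $\Pr(E_\lambda)\Pr(E_{\lambda'})$, which is at least $\gamma^2n^{-o(1)}$. For the other terms note that $\sum_{\#R=k}\mathbf E\chi_R\le(\sum_jb_j'')^k$, and put $r=\lceil2d/\eta\rceil$.

By Lemma 5(a) and (13), the terms with $1\le\#R\le r$ add up to at most $\gamma^2n^{-\eta+o(1)}$. The terms with $\#R>r$ add up to at most $n^{-2d-\eta+o(1)}\le\gamma^2n^{-\eta+o(1)}$. This proves (12) and Lemma 6. ∎

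## 3 Theorem

**Theorem 1.** *Fix integers $m,K\ge1$ and numbers $M\ge0$, $\delta>0$. Let $X=\{0,\dots,K\}^n$, let $C$ follow the model (1), and put*
$$\alpha=1+(m-1)\theta_K,$$
*where $\theta_K\in(1,2)$ is the root of (2). With probability tending to one as $n\to\infty$, uniformly in $A$, the inequalities*
$$n^{-\alpha-\delta}\le\rho_p^m(C)\le n^{-\alpha+\delta},\qquad n^{-\alpha-\delta}\le\bar\rho_p^m(C)\le n^{-\alpha+\delta}$$
*hold for all $p\in[1,\infty]$ simultaneously.*

**Proof.** We show that each of the following statements has probability $1-o(1)$.

(A) $P^m(C+C')=S^m(C+C')=P^m(C)$ whenever $\|C'\|_\infty<n^{-\alpha-\delta}$.

(B) $S^m(C)\not\subseteq P^m(C+C')$ for some $C'$ with a single nonzero entry, of absolute value less than $n^{-\alpha+\delta}$.

(C) $S^m(C+C')\not\subseteq P^m(C)$ for some $C'$ of the same kind.

These imply the theorem, because $\|C'\|_\infty\le\|C'\|_p$, with equality for a matrix with one nonzero entry. We may assume that $\delta<\theta-1$.

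Let $m=1$. When all coefficients are nonzero, the optimum is unique and is determined by their signs. Changing one sign changes the optimum. The coefficients are independent, and their densities are bounded above and below on $[-1,1]$. Hence $n^{-1-\delta}<\min_j|c_j|<n^{-1+\delta}$ with probability $1-o(1)$. This gives (A), (B) and (C).

Let $m\ge2$. Statement (A) is Lemma 4, applied with $\delta/4$ in place of $\delta$ and with $\varepsilon=n^{-\alpha-\delta}$.

For (B) and (C) apply Lemma 6 with $\delta/4$ in place of $\delta$, so that now $\varepsilon=n^{-\alpha+3\delta/4}$. Then $2\varepsilon<n^{-\alpha+\delta}$ and $2K\varepsilon<1/n$. Take $x$, $x'$ and $y$ from the event $E_\lambda$, and choose $j$ with $y_j\ne0$.

First let $B=B^+$. Then $C_1y>0>C_2y$, so every nonzero multiple of $Cy$ has a positive coordinate. Together with condition 3 this shows that $x\in S^m(C)$. Subtract $2\varepsilon\operatorname{sign}y_j$ from the entry $(1,j)$ of $C$. All coordinates of $(C+C')y$ are then negative, so $x\notin P^m(C+C')$. This proves (B).

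Now let $B=B^-$. All coordinates of $Cy$ are negative, so $x\notin P^m(C)$. Add $2\varepsilon\operatorname{sign}y_j$ to the entry $(1,j)$. The first coordinate of $(C+C')y$ becomes positive, and the second remains negative. The maxima in condition 3 change by at most $2K\varepsilon$ and remain positive. Hence $x\in S^m(C+C')$. This proves (C) and the theorem. ∎

We compare the theorem with earlier results. The formulae and bounds of [1–3] apply to an individual matrix and to general finite feasible sets, but do not give the order of the radius for typical data. For one criterion, probabilistic lower bounds go back to the isolation lemma [4] and its continuous version [5]. Friedlander [6] obtained bounds for Gaussian perturbed problems over 0/1 polytopes that are asymptotically sharp for the assignment problem, again with one criterion.

For several criteria, inverse polynomial gap estimates are used in the smoothed analyses [7, 8]. For independent bounded coefficients with bounded densities, the expected number of Pareto optima is $O(n^{2(m-1)})$ [9, 10]. We know of no earlier determination of the exponent of either radius for $m\ge2$.

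Informally, $n^{2(m-1)}$ independent gaps of order $1/n$ would lead to the exponent $2m-1$. Since $\theta_K<2$, the true exponent on the box is strictly smaller for every $m\ge2$. The reason is that many pairs of solutions share the same difference $x'-x$, and equation (2) counts distinct differences. The theorem does not identify the factor $n^{o(1)}$, and it makes no claim about other feasible sets or other noise distributions.

Several ideas in the proof come from elsewhere. Correcting a fractional solution by columns of small reduced cost is the method of Dyer and Frieze [11], developed for Gaussian data in [12]. Solutions of small total reduced cost are counted in [12, 13]. The growth of volume in Step 2 of Lemma 1 follows Lueker [14]. Maximum entropy product distributions were applied to integer points by Barvinok and Hartigan [15]. What the exact exponent needs in addition is the entropy threshold $(m-1)\ln n$ with its precise constant, and the matching counts of differences in Lemmas 3 and 5.

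## 4 Corollaries

Throughout this section $C$ follows the model (1), and $m$, $K$, $M$ are fixed.

For $K=1$ the substitution $z=e^{-u}$ turns part of the integral (2) into a beta integral. This gives the Boolean case of the theorem.

**Corollary 1.** *For $X=\{0,1\}^n$, both radii equal $n^{-1-(m-1)\theta_1+o(1)}$ with probability tending to one, where $\theta_1$ is the unique root in $(1,2)$ of*
$$\frac{\Gamma(\theta/2)^2}{\Gamma(\theta)}=\int_0^1\frac{1-(1+z)^{-\theta}}{z}\,dz .$$

Numerical evaluation, which the proofs do not use, gives $\theta_1\approx1.8727$. The exponents for one, two and three criteria are thus $1$, about $2.873$, and about $4.745$.

Next let $(I_1,\dots,I_s)$ be an ordered partition of $N_m$. Under the generalized principle of optimality of [1], two criterion vectors are compared by the Pareto relation on the first group on which they differ. Let $G^m(C,I_1,\dots,I_s)$ be the set of undominated solutions. Define its two radii as in Section 1, with $G^m$ in place of $P^m$.

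**Corollary 2.** *For $X=\{0,\dots,K\}^n$, every partition and every $p\in[1,\infty]$, the quasistability radius and the stability radius of $G^m(C,I_1,\dots,I_s)$ equal*
$$n^{-1-(\#I_1-1)\theta_K+o(1)}$$
*with probability tending to one.*

**Proof.** Put $k=\#I_1$, and let $C_{I_1}$ be the submatrix formed by the rows in $I_1$. For every matrix $C$,
$$S^k(C_{I_1})\subseteq G^m(C,I_1,\dots,I_s)\subseteq P^k(C_{I_1})$$
by [1, Properties 1 and 6]. It remains to apply statements (A), (B) and (C) to $C_{I_1}$, which also follows the model (1). ∎

Thus the radius is $n^{-1+o(1)}$ under the lexicographic principle, and each criterion added to the leading group divides it by $n^{\theta_K+o(1)}$.

Finally, (A) and (B) determine how many binary digits of the data are needed to guarantee the Pareto set.

**Corollary 3.** *Let $X=\{0,\dots,K\}^n$, fix $\delta>0$, and allow an error of absolute value less than $2^{-b}$ in each entry of $C$. The following hold with probability tending to one. If $b\ge(\alpha+\delta)\log_2n$, no choice of errors changes the Pareto set. If $b\le(\alpha-\delta)\log_2n$, a suitable error in a single entry removes a Pareto optimum.*

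## References

[1] Emelichev V.A., Platonov A.A. *Measure of quasistability of a vector integer linear programming problem with generalized principle of optimality in the Helder metric.* Bul. Acad. Ştiinţe Repub. Mold. Mat., 2008, No 2(57), 58–67.

[2] Emelichev V.A., Girlich E., Nikulin Yu.V., Podkopaev D.P. *Stability and regularization of vector problems of integer linear programming.* Optimization, 2002, **51**, No 4, 645–676.

[3] Emelichev V.A., Kuzmin K.G., Mychkov V.I. *Estimates of stability radius of multicriteria Boolean problem with Hölder metrics in parameter spaces.* Bul. Acad. Ştiinţe Repub. Mold. Mat., 2015, No 2, 74–81.

[4] Mulmuley K., Vazirani U.V., Vazirani V.V. *Matching is as easy as matrix inversion.* Combinatorica, 1987, **7**, No 1, 105–113.

[5] Beier R., Vöcking B. *Typical properties of winners and losers in discrete optimization.* SIAM J. Comput., 2006, **35**, No 4, 855–881.

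[6] Friedlander M.P. *Smoothed analysis of stability radii over 0/1 polytopes.* arXiv:2611.01584, 2026.

[7] Ackermann H., Newman A., Röglin H., Vöcking B. *Decision-making based on approximate and smoothed Pareto curves.* Theoret. Comput. Sci., 2007, **378**, No 3, 253–270.

[8] Röglin H., Teng S.-H. *Smoothed analysis of multiobjective optimization.* Proc. 50th IEEE Symposium on Foundations of Computer Science, 2009, 681–690.

[9] Moitra A., O'Donnell R. *Pareto optimal solutions for smoothed analysts.* SIAM J. Comput., 2012, **41**, No 5, 1266–1284.

[10] Brunsch T., Röglin H. *Improved smoothed analysis of multiobjective optimization.* J. ACM, 2015, **62**, No 1, Article 4.

[11] Dyer M.E., Frieze A.M. *Probabilistic analysis of the multidimensional knapsack problem.* Math. Oper. Res., 1989, **14**, No 1, 162–176.

[12] Borst S., Dadush D., Huiberts S., Tiwari S. *On the integrality gap of binary integer programs with Gaussian data.* arXiv:2012.08346, 2020.

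[13] Dey S.S., Dubey Y., Molinaro M. *Branch-and-bound solves random binary IPs in polytime.* Proc. ACM-SIAM Symposium on Discrete Algorithms, 2021, 579–591.

[14] Lueker G.S. *Exponentially small bounds on the expected optimum of the partition and subset sum problems.* Random Structures and Algorithms, 1998, **12**, No 1, 51–62.

[15] Barvinok A., Hartigan J.A. *Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes.* Adv. in Appl. Math., 2010, **45**, No 2, 252–289.
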